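\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newfloat{fexample}{thp}{lop}
\floatname{fexample}{Example}

\newcommand{\var}{\mbox{\sc var}}
\newcommand{\range}{\mbox{\sc rg}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\V}{{\bf V}}
\newcommand{\lf}{\underline{f}}
\newcommand{\fL}{\hat f^{(L)}}
\newcommand{\fLL}{\hat f^{(LL)}}
\newcommand{\Ls}{L$^*$}
\newcommand{\Lss}{L$^{**}$}

\begin{document}

\title{Domination in Monotone Estimation:\\ When the \Ls\ Estimator Can Be Beaten, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Queries over sampled data are answered by estimators. A basic requirement of an estimator is {\em admissibility}: no other estimator should be as good on all data and better on some. For monotone sampling, which includes coordinated sampling, the default nonnegative unbiased estimator is Cohen's \Ls\ estimator, which has been stated to be admissible. We show that it often is not, and in particular that it is inadmissible for every $L_p$ difference.

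Our main result is an exact criterion. For all coordinated schemes, and for all monotone schemes with a completeness property, \Ls\ is inadmissible if and only if some lower bound function has an infinite staircase whose step areas satisfy $\sum_n 2^{-n}\ln(1/A_n)<\infty$. For these schemes, the variance of \Ls\ can be reduced on all data simultaneously by a factor of at most $2$, and this constant is tight. We also construct the \Lss\ estimator, which applies whenever \Ls\ does and is never worse. For $L_p$ differences with $p\ge1$, over PPS samples with a common threshold, it is bounded and admissible. For $L_1$ it has a simple closed form and removes up to $56\%$ of the variance.
}
\end{abstract}

\section{Introduction}

When a data set is replaced by a random sample, the accuracy of later queries is decided by the estimators that are applied to it. Choosing between two estimators usually means trading variance on some inputs for variance on others. The exception is when one of them {\em dominates} the other: its variance is never larger, and is smaller on some input. An estimator is {\em admissible} if it is not dominated. Throughout, we compare estimators that are nonnegative and unbiased, and we call these {\em valid}.

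We study domination in the model introduced by Cohen \cite{C14}.
\begin{quote}
In a {\em monotone estimation problem}, an unknown vector $\vv$ from a domain $\V$ is sampled using a seed $u\sim U(0,1]$. The {\em outcome} consists of $u$ and the set $S^*(u,\vv)$ of vectors that would have produced the same sample. This set can only shrink as $u$ decreases. The task is to estimate $f(\vv)\ge0$ from the outcome.
\end{quote}
The {\em lower bound function} $\lf^{(\vv)}(u)$ is the infimum of $f$ on $S^*(u,\vv)$. Cohen and Kaplan \cite{CK13} used it to determine when valid estimators exist. Cohen \cite{C14} then defined the \Ls\ estimator
\begin{equation}\label{Ldef}
\fL(\rho,\vv)=\frac{\lf^{(\vv)}(\rho)}{\rho}-\int_\rho^1\frac{\lf^{(\vv)}(u)}{u^2}\,du\ .
\end{equation}
It is $4$-competitive, meaning that its second moment on each vector is at most $4$ times that of any valid estimator. It is also at least as good as every {\em monotone} estimator (one that is non-increasing in $u$), including the Horvitz-Thompson estimator \cite{HT52}. The later $\alpha$\Ls\ estimators \cite{C14b} have a smaller competitive ratio, but in general they are worse than \Ls\ on some data.

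We ask when \Ls\ can be improved at no cost on any data, and by how much. The question seems not to have been raised, since \cite{C14} states that \Ls\ is always admissible. The arguments given there establish less. One compares \Ls\ only with monotone estimators. The other shows that an estimator that is order-optimal for the order of increasing $f$, {\em if one exists}, must be \Ls. Existence is proved under a finiteness condition, and it turns out to fail in the main applications. The properties of \Ls\ listed above are not affected.

\subsection*{Coordinated samples and $L_p$ differences}

In a {\em coordinated} scheme, $\V\subset\mathbb{R}_{\ge0}^r$, and $\vv$ lists the weights of one item in $r$ instances. The entry $v_i$ is reported when $v_i\ge\tau_i(u)$, where $\tau_i$ is continuous and non-decreasing. By {\em PPS sampling} we mean probability proportional to size with a common threshold, scaled so that $\tau_i(u)=u$. The $p$th power of the $L_p$ difference is the sum over items of $\range_p(\vv)=(\max(\vv)-\min(\vv))^p$. It is estimated in \cite{C14c} by adding per-item estimates, with \Ls\ as the default choice. When items have independent seeds their variances add, so a per-item improvement carries over to every such query. Example~\ref{exL1} gives an improvement for $L_1$, which can be checked by direct integration.

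\begin{fexample}[t]
{\small
Consider $\range_1$ under PPS sampling. Let $M=\max(\vv)$, $m=\min(\vv)$, and $a=\min\{M,1\}$, and assume that $m<a$ (otherwise \Ls\ has zero variance). Both estimators are $0$ when $u>a$. For $u\le a$ let $t=\ln(a/\max\{u,m\})$ and $s=\min\{t,2\}$. The \Ls\ and \Lss\ estimates are
\[
\fL=M-a+t\ ,\qquad
\fLL=M-a+\begin{cases} 3s/2-s^2/4 & \text{if some entry is not reported,}\\ s-s^2/4&\text{if all entries are reported.}\end{cases}
\]
Both are valid, and
\[
\var[\fL|\vv]-\var[\fLL|\vv]=a\int_0^{\ln(a/m)}\beta(t)e^{-t}dt>0\ ,\qquad
\beta(t)=\begin{cases}t^2/4&t\le2\\ 2t-3&t>2\ .\end{cases}
\]
\begin{center}
\begin{tabular}{l|ccc}
data & $(1,0)$ & $(1,1/e)$ & $(0.6,0)$\\ \hline
variance of \Ls & $1$ & $0.129$ & $0.840$\\
variance of \Lss & $(1-e^{-2})/2\approx0.432$ & $0.089$ & $0.499$
\end{tabular}
\end{center}
}
\caption{Dominating \Ls\ for the $L_1$ difference\label{exL1}}
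\end{fexample}

\subsection*{Contributions}

We view an estimator as a sequence of guesses of $f(\vv)$, made as the seed decreases, whose accumulated squared error is the variance (Section~\ref{prelim}). This is a continuous form of an identity for randomized multilevel estimators \cite{RG15,Kahale19}. In this view, \Ls\ always guesses the infimum of the possible values. Estimators that sit on the boundary of a parameter range are often inadmissible in classical models \cite{Sacks63,CvE91}. Here the answer depends on the fine structure of the lower bound function.

\medskip\noindent{\bf The \Lss\ estimator:}
We define an estimator that, like \Ls, is computed from the lower bound function alone (Section~\ref{LL}). Its variance never exceeds that of \Ls, so it is also $4$-competitive. The variance is strictly smaller on every vector whose lower bound function has a nonzero derivative on a set of positive measure. Unlike \Ls, it is bounded whenever the lower bound function is Lipschitz.

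\medskip\noindent{\bf $L_p$ differences:}
Under PPS sampling, \Lss\ dominates \Ls\ for $\range_p$, for all $p>0$ and $r\ge2$. For $p\ge1$ we prove that \Lss\ is admissible (Section~\ref{Lp}).

\medskip\noindent{\bf The admissibility criterion:}
We determine exactly when \Ls\ is admissible (Section~\ref{crit}). The criterion holds for all {\em regular} schemes, a class that contains coordinated schemes on arbitrary domains, and we show that it can fail without regularity. The proof reduces domination to the existence of a nonzero solution of an integral inequality. Questions of this type have been studied for Volterra convolution equations and inequalities \cite{Grip81,Myd01}. The series that appears has the form of Brjuno's small divisor condition \cite{Brjuno71}.

On finite domains the criterion confirms that \Ls\ is admissible, but the margin is thin. When lower bound functions take up to $N+1$ positive values, tolerating a variance increase of $\eta$ buys a decrease of order $\eta^{1/2^N}$.

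\medskip\noindent{\bf The limits of improvement:}
For regular schemes, $2$ is the tight bound on the factor by which \Ls\ can be beaten on all data (Section~\ref{limits}). We also show that no rule that is computed from the lower bound function alone is admissible for every problem. Thus no modification of \eqref{Ldef} of this kind can have the property that was claimed for \Ls.

\section{Preliminaries}\label{prelim}

\noindent{\bf Sampling model.}
For each $u$ the sets $S^*(u,\vv)$ partition $\V$, and the partition is refined as $u$ decreases. We refer to $x=1/u-1\in[0,\infty)$ as {\em time}, and $u$ and $x$ are always related in this way. As in \cite{C14}, we adopt the convention that the times at which two vectors have the same outcome form an interval $[0,t)$ with $0\le t\le\infty$. A function of $\vv$ and $x$ is {\em observable} if it is determined by the outcome of $\vv$ at time $x$. Note that an outcome determines all earlier ones. An estimator is an observable function that is locally integrable in $x$.

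\medskip\noindent{\bf The lower bound function.}
Let $W_{\vv}(x)=\lf^{(\vv)}(u)$. This function is non-decreasing and right-continuous. We omit the subscript when the vector is fixed. We assume throughout that $f$ has a valid estimator with finite variances. Then, by \cite{CK13,C14}, $W(\infty)=\lim_{x\to\infty}W(x)=f(\vv)$, and \Ls\ is valid and has finite variance $\sigma^2=\sigma_{\vv}^2$. By \eqref{Ldef}, its value at time $x$ is
\begin{equation}\label{Lx}
L(x)=(1+x)W(x)-\int_0^xW(s)\,ds=W(0)+\int_{(0,x]}(1+s)\,dW(s)\ \ge\ W(x)\ .
\end{equation}

\medskip\noindent{\bf Guesses.}
We define the {\em guess} $P$ of an estimator $\hat f$, its {\em excess} $h$, and its cumulative excess $k$ by
\[
P(x)=u\hat f(u,\vv)+\int_u^1\hat f(u',\vv)\,du'\ ,\qquad h=P-W\ ,\qquad k(x)=\int_0^xh(s)\,ds\ .
\]
The derivative of $(1+x)\int_u^1\hat f$ with respect to $x$ is $P$. Therefore
\begin{align}
\int_u^1\hat f&=u\int_0^xP=W-u(L-k)\ ,\label{cum}\\
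\hat f&=(1+x)P-\int_0^xP=L-k+(1+x)h\ .\label{inv}
\end{align}
Conversely, every observable locally integrable $P$ is the guess of the estimator \eqref{inv}. The \Ls\ estimator corresponds to $h\equiv0$.

\begin{lemma}\label{guess}
An estimator with $h\ge0$ and $k\le L$ is valid. Every valid estimator has $k\le L$, has $k=0$ as long as $W=0$, and satisfies
\begin{equation}\label{varP}
\var[\hat f|\vv]=\int_0^\infty\big(f(\vv)-P(x)\big)^2dx\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $h\ge0$ and $k\le L$. Then \eqref{inv} is nonnegative. Also $0\le u(L-k)\le uL=W-u\int_0^xW\to0$ as $x\to\infty$, so \eqref{cum} gives unbiasedness.

Now let $\hat f$ be valid. Then $0\le\int_u^1\hat f\le f(\vz)$ for all $\vz\in S^*(u,\vv)$, so $0\le\int_u^1\hat f\le W(x)$. With \eqref{cum} this gives both claims on $k$. Let $R(u)=\int_0^u\hat f$. Since $f(\vv)-P=R-u\hat f$, we have $\hat f^2-\frac{d}{du}(R^2/u)=(f(\vv)-P)^2/u^2$. Hence
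\[
\int_\rho^1\hat f^2du+\frac{R(\rho)^2}{\rho}-f(\vv)^2=\int_\rho^1\big(f(\vv)-P\big)^2\frac{du}{u^2}\ .
\]
As $0\le R(\rho)^2/\rho\le\int_0^\rho\hat f^2$, the left side tends to the variance, finite or not, when $\rho\to0$.
\end{proof}

\noindent{\bf Cost and gain.}
For $0\le y\le x\le\infty$ we define
\[
B(y,x)=\int_y^x\!\big(W(x)-W(s)\big)^2ds,\quad
C(x)=\int_0^x\!h(s)^2ds,\quad
G(x)=2\int_0^x\!h(s)\big(W(x)-W(s)\big)ds\ .
\]
Thus $B(0,x)\le B(0,\infty)=\sigma^2$, and $C(\infty)<\infty$ when the variance is finite. If $C(x)<\infty$ then
\begin{equation}\label{BCG}
\int_0^x\big(W(x)-P(s)\big)^2ds=B(0,x)+C(x)-G(x)\ ,\qquad |G(x)|\le2\sqrt{B(0,x)C(x)}\ .
\end{equation}
In particular, the variance is $\sigma^2+C(\infty)-G(\infty)$. Changing the order of integration, we obtain
\begin{equation}\label{fub}
G(x)=2\int_{(0,x]}k\,dW\ ,\qquad B(0,x)=\iint_{(0,x]^2}\min\{s,s'\}\,dW(s)\,dW(s')\ ,
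\end{equation}
where we use the first identity at $x=\infty$ only when $h\ge0$.

\section{The \Lss\ Estimator}\label{LL}

By \eqref{fub}, guessing above the lower bound has cost $h^2dx$, while the excess accumulated so far yields a gain of $2k\,dW$. The \Lss\ estimator spends half of this gain on further excess. The resulting equation for $k$ has a solution that leaves $0$, although nothing has been gained at the start.

Let $w(x)$ be the left derivative of $W$ at $x$ when it exists and is finite, and $0$ otherwise. It is observable, and $w\,dx\le dW$. Let $\phi$ be the solution of
\begin{equation}\label{ode}
\phi(0)=0\ ,\qquad\phi'=F(x,\phi)\equiv\frac12\min\Big\{\sqrt{w(x)},\ \frac{(1+x)w(x)}{\phi}\Big\}\quad\text{almost everywhere,}
\end{equation}
where $F=\sqrt w/2$ for $\phi\le0$. The function $F$ is continuous in $\phi$ and is bounded by the locally integrable $\sqrt w/2$, so a solution exists by Carath\'eodory's theorem. Since $F$ is non-increasing in $\phi$, the solution is unique on each interval $[0,x]$, and is therefore observable. The {\em \Lss\ estimator} $\fLL$ is specified by
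\[
k=\phi^2\ ,\qquad h=\min\{\phi\sqrt w,\ (1+x)w\}\ .
\]
In terms of $g=w/u^2$, the negated slope of $\lf^{(\vv)}$ at $u$, equation \eqref{inv} reads
\begin{equation}\label{LLform}
\fLL=\fL-\phi^2+\min\{\phi\sqrt g,\ g\}\ .
\end{equation}

\begin{theorem}\label{LLthm}
The \Lss\ estimator is valid, and for all $\vv$,
\begin{equation}\label{LLgain}
\var[\fLL|\vv]\le\var[\fL|\vv]-\int_0^\infty kw\,dx\ .
\end{equation}
The integral is positive unless $w=0$ almost everywhere. If $\lf^{(\vv)}$ is $\lambda$-Lipschitz, then $\fLL(u,\vv)\le\lf^{(\vv)}(1)+2\lambda$ for all $u$.
\end{theorem}
\begin{proof}
We have $0\le h\le(1+x)w$, so $k\le L$ by \eqref{Lx}, and the estimator is valid. From $h^2\le kw$ we get
\[
C(x)\le\int_0^xkw\le G(x)/2\le\sigma\sqrt{C(x)}
\]
for finite $x$. Hence $C(\infty)\le\sigma^2$ and $G(\infty)-C(\infty)\ge\int_0^\infty kw$, which is \eqref{LLgain}. By \eqref{ode}, $\phi(x)>0$ whenever $\int_0^xw>0$. This holds for almost every $x$ with $w(x)>0$, and the second claim follows.

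In the Lipschitz case $g\le\lambda$ and $(L-k)'=u\sqrt g\,(\sqrt g-\phi)_+$. Where this is positive, $\phi'=u\sqrt g/2$. Thus $(L-k)'\le2(\sqrt\lambda-\phi)_+\,\phi'$, and integration gives $L-k\le W(0)+\lambda$. We conclude by \eqref{LLform}.
\end{proof}

The next lemma turns \eqref{LLgain} into a multiplicative bound.

\begin{lemma}\label{ratio}
Let $p>0$. If $W_{\vv}$ is absolutely continuous and $x^{1-p}w(x)$ is non-increasing, then
\[
\var[\fLL|\vv]\le\frac{2p+1}{2p+2}\,\var[\fL|\vv]\ .
\]
\end{lemma}
\begin{proof}
Let $J(x)=\frac1{p+1}\int_0^xsw(s)\,ds$. The hypothesis gives $J(x)\ge x^2w(x)/(p+1)^2$. Hence $J'=xw/(p+1)\le\min\{\sqrt{Jw},(1+x)w\}$. On an interval where $\sqrt J>\phi$ we then have $(\sqrt J)'\le F(x,\sqrt J)\le F(x,\phi)=\phi'$. Both functions start at $0$, so there is no such interval, and $k\ge J$. Finally, $\int_0^\infty Jw=\sigma^2/(2p+2)$ by \eqref{fub}.
\end{proof}

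\section{$L_p$ Differences}\label{Lp}

In this section $f=\range_p$, the sampling is PPS, and $\V$ is $[0,\infty)^r$ or a cube $[0,b]^r$, with $r\ge2$. With $M$, $m$, and $a$ as in Example~\ref{exL1}, the lower bound function is $(M-\max\{u,m\})_+^p$.

\begin{theorem}\label{Lpthm}
For all $p>0$, \Lss\ has strictly lower variance than \Ls\ on every vector on which \Ls\ has positive variance. For $p\ge1$, \Lss\ is bounded on each vector and is admissible, and on vectors with $M\ge1$ its variance is at most $\frac{2p+1}{2p+2}$ times that of \Ls.
\end{theorem}

Strict improvement and boundedness follow from Theorem~\ref{LLthm}. When $M\ge1$ we have
\[
x^{1-p}w(x)=p\,u^2\big((M-1)/x+u\big)^{p-1}
\]
for $u>m$, and $w=0$ for $u<m$, so Lemma~\ref{ratio} applies for $p\ge1$. It remains to prove admissibility.

For $u<a$ we use the variable $t=\ln(a/u)$, and denote derivatives in $t$ by dots. We have $dx=dt/u$, $h=u\dot k$, and $dW=gu\,dt$, where $g=p(M-u)^{p-1}$ for $u>m$. Every valid estimator has $k=0$ at $t=0$, and
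\begin{equation}\label{CGt}
C-G=\int_0^t(\dot k^2-2gk)\,u\,dt'\ .
\end{equation}
For \Lss\ we have $\dot\phi=\frac12\min\{\sqrt g,g/\phi\}$. When $p=1$ and $u>m$, this gives $k=t^2/4$ for $t\le2$ and $k=t-1$ for $t>2$, which yields Example~\ref{exL1}.\footnote{For $p=1$, the $\alpha$\Ls\ estimator of \cite{C14b} has $\dot k=1-e^{-(\alpha-1)t}$. For $1<\alpha\le2$ the derivative $2\dot k(1-\ddot k)$ of $2k-\dot k^2$ is positive, so by \eqref{CGt} this estimator also dominates \Ls\ for $\range_1$. This is not observed in \cite{C14b}.}

The following proof weights the variance inequalities by an improper prior and controls the boundary terms, in the manner of Karlin \cite{Karlin58}.

\begin{lemma}
For $p\ge1$, a valid estimator $\tilde f$ whose variance never exceeds that of \Lss\ has the same variance as \Lss\ on all data.
\end{lemma}
\begin{proof}
We first fix $\vv$ with $m=0<M$. Let $\tilde k$ and $k$ be the cumulative excesses of $\tilde f$ and \Lss, and put $q=\tilde k-k$ and $\kappa=\dot k=\min\{\phi\sqrt g,g\}$. We show that $q\equiv0$.

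For $u<a$, let $\vz$ be obtained from $\vv$ by raising all entries below $u$ to $u$. The two vectors have the same outcomes before time $x$. Moreover $f(\vz)=W_{\vv}(x)$, and after time $x$ the guess of \Lss\ on $\vz$ is exactly $f(\vz)$. We compare the two variances on $\vz$ using \eqref{varP}, \eqref{BCG}, and \eqref{CGt}, and obtain
\begin{equation}\label{Delta}
\Delta(t)\equiv\int_0^t(\dot q^2+2\kappa\dot q-2gq)\,u\,dt'\le0\qquad\text{for all }t>0\ .
\end{equation}

For $t>0$ the functions $g$ and $\kappa$ are positive, continuous, and non-decreasing, and $\kappa\le g$. Define
\[
\Lambda(t)=\exp\Big(-\int_1^t\frac g\kappa\Big)\ ,\qquad\psi=\Lambda/\kappa\ ,\qquad H=\psi/u\ .
\]
Then $\Lambda/u$ and $H$ are non-increasing, and $H\dot\Delta=\psi\dot q^2+2\frac{d}{dt}(\Lambda q)$. Integration by parts and \eqref{Delta} give $\int_\delta^TH\dot\Delta\le H(\delta)|\Delta(\delta)|$. By \eqref{cum} and unbiasedness, $uq\to0$ as $t\to\infty$, so $\Lambda(T)q(T)\to0$. Therefore
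\begin{equation}\label{bdry}
\int_\delta^\infty\psi\dot q^2\le H(\delta)|\Delta(\delta)|+2\Lambda(\delta)|q(\delta)|\ .
\end{equation}

We estimate the right side for small $\delta$. Near $0$ we have $g=\Theta(t^{\gamma-1})$, where $\gamma=p$ if $M\le1$ and $\gamma=1$ otherwise. Since $\phi\le t\sqrt g/2$, for $t\le2$ we have $\dot\phi=\sqrt g/2$, $\kappa=\phi\sqrt g$, and $g/\kappa=2\dot\phi/\phi$. It follows that near $0$,
\[
\phi^2=\Theta(t^{\gamma+1}),\quad\kappa=\Theta(t^\gamma),\quad\Lambda=\Theta(t^{-\gamma-1}),\quad\psi,H=\Theta(t^{-2\gamma-1})\ .
\]
Let $R=R(\delta)=(\delta^{-2\gamma-1}\int_0^\delta\dot q^2)^{1/2}$. On $[0,\delta]$ we have $|q|\le\int_0^\delta|\dot q|\le\delta^{\gamma+1}R$. So the quadratic term of $\Delta(\delta)$ is $\Theta(\delta^{2\gamma+1}R^2)$ and the two linear terms are $O(\delta^{2\gamma+1}R)$. Since $\Delta(\delta)\le0$, we get $R=O(1)$ and $|\Delta(\delta)|=O(\delta^{2\gamma+1}R)$. The right side of \eqref{bdry} is thus $O(R)$, and in particular $\int_0^\infty\psi\dot q^2<\infty$. But then $R^2=O(\int_0^\delta\psi\dot q^2)\to0$, and a second use of \eqref{bdry} gives $q\equiv0$.

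Now let $\vv$ be arbitrary. Replacing its minimal entries by $0$ does not change the outcomes with $u>m$. So the two estimators have the same guess for almost every such seed, by the above or, if the new vector is zero, by Lemma~\ref{guess}. For $u<m$ the guess of \Lss\ is $f(\vv)$. By \eqref{varP}, $\var[\tilde f|\vv]\ge\var[\fLL|\vv]$.
\end{proof}

\section{The Admissibility Criterion}\label{crit}

A {\em staircase} of $\vv$ is an infinite sequence of seeds $0<u_1<u_2<\cdots<1$ for which all the {\em step areas}
\[
A_n=\int_{u_n}^{u_{n+1}}\big(\lf^{(\vv)}(u_n)-\lf^{(\vv)}(u)\big)\,du
\]
are positive. The staircase is {\em gradual} if
\begin{equation}\label{brj}
\sum_{n\ge1}2^{-n}\ln(1/A_n)<\infty\ .
\end{equation}
Since $A_n\le f(\vv)$, the series either converges or diverges to $+\infty$.

A scheme is {\em complete} if every nested sequence of sets $S^*(u_j,\vv_j)$ with $u_j\downarrow0$ has a common vector. All schemes on finite domains are complete. A scheme is {\em regular} if it is complete or coordinated.

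\begin{theorem}\label{main}
If some vector has a gradual staircase, then \Ls\ is inadmissible. If the scheme is regular and no vector has a gradual staircase, then \Ls\ is admissible.
\end{theorem}

The lower bound strictly decreases along a staircase. Hence \Ls\ is admissible on finite domains, and for integer-valued $f$ under regular schemes. Example~\ref{exthr} shows the threshold on a family of discrete domains, and Example~\ref{exirr} shows that regularity cannot be dropped.

\begin{fexample}[t]
{\small
Let $b>1$, $\delta_n=\exp(-b^n)$, and $\V=\{1-\delta_n\mid n\ge1\}$. Take PPS sampling and $f(v)=1-v$. Then \Ls\ is admissible if and only if $b\ge2$.

For $v=1-\delta_1$ the lower bound is $\delta_n$ on $(1-\delta_n,1-\delta_{n+1}]$. The seeds $u_n=1-\delta_{n+1}$ have $A_n=(\delta_n-\delta_{n+1})(\delta_{n+1}-\delta_{n+2})$, so this staircase is gradual when $b<2$. Conversely, in any staircase of any vector, each interval $[u_n,u_{n+1})$ contains a point of $\V$. Hence $u_{n+1}>1-\delta_n$ and $A_{n+1}\le\delta_n$, so \eqref{brj} fails when $b\ge2$.
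}
\caption{The threshold for admissibility\label{exthr}}
\end{fexample}

\begin{fexample}[t]
{\small
The data are the nonempty finite sequences $s_1,\ldots,s_j$ with $s_1\ge1$ and $s_{i+1}>2s_i$. The term $s_i$ is revealed at time $s_i$, and the fact that $s_j$ is the last term is revealed at time $2s_j$. Let $\epsilon_i=2^i/\sqrt{s_i}$ and $f=\epsilon_j+\sum_{i\le j}\epsilon_i$. Then $W$ is a step function that jumps by $\epsilon_i$ at $s_i$ and by $\epsilon_j$ at $2s_j$. It has finitely many values, so there are no staircases.

Let $h=\epsilon_i$ on $[s_i,2s_i)$ and $h=0$ elsewhere. This excess is observable, and $k\le L$ by \eqref{Lx}. On every vector, $C(\infty)=\sum_{i\le j}4^i<2\cdot4^j\le G(\infty)$. So \Ls\ is dominated.
}
\caption{A scheme that is not regular\label{exirr}}
\end{fexample}

\subsection{Reduction to a single vector}

The next two lemmas relate domination on the whole domain to the inequality $C\le G$ along one vector.

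\begin{lemma}\label{extend}
Fix $\vv$ and $\eta\ge0$. Let $h\ge0$ be a bounded function with bounded support such that, with respect to $W_{\vv}$, we have $k\le W_{\vv}$ and $C\le G+\eta$ at all times. Then there is a valid estimator whose excess on $\vv$ is $h$ and whose variance on every $\vz$ is at most $\sigma_{\vz}^2+\eta$.
\end{lemma}
\begin{proof}
Let $[0,t)$ be the set of times at which $\vz$ and $\vv$ have the same outcome. Put $h_{\vz}=h$ on $[0,t)$ and $h_{\vz}=0$ afterwards. This excess is observable, and $k_{\vz}\le W_{\vz}\le L_{\vz}$, so the estimator is valid. If $t=0$, it agrees with \Ls\ on $\vz$. Otherwise, since $f(\vz)\ge W_{\vv}(x)$ for $x<t$, we have $C(x)\le G(x)+\eta\le G_{\vz}(\infty)+\eta$ for these $x$. Letting $x\uparrow t$ gives $C_{\vz}(\infty)\le G_{\vz}(\infty)+\eta$.
\end{proof}

\begin{lemma}\label{restrict}
Let the scheme be regular, $0\le c\le1$, and $\eta\ge0$. If a valid estimator has variance at most $c\sigma_{\vz}^2+\eta$ on every $\vz$, then on every vector and at every finite time,
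\[
(1-c)B(0,x)+C(x)\le G(x)+\eta\ .
\]
\end{lemma}
\begin{proof}
Let
\[
T_{\vz}(x)=\int_x^\infty\Big[\big(f(\vz)-P_{\vz}(s)\big)^2-\big(f(\vz)-W_{\vz}(s)\big)^2\Big]ds\ .
\]
Consider an outcome at time $x$, with set $S^*$ and lower bound $\ell$. We claim that
\begin{equation}\label{claim}
\text{there are }\vz_n\in S^*\text{ with }f(\vz_n)\to\ell\text{ and }\liminf_nT_{\vz_n}(x)\ge0\ .
\end{equation}
All vectors of $S^*$ have the same $P$ and $W$ on $[0,x]$, and the hypothesis gives
\[
\int_0^x\Big[\big(f(\vz_n)-P\big)^2-c\big(f(\vz_n)-W\big)^2\Big]ds+T_{\vz_n}(x)\le\eta\ .
\]
The lemma then follows from \eqref{claim} and \eqref{BCG}. We prove \eqref{claim} separately for the two types of schemes.

{\em Complete schemes.} Fix $\delta>0$. Starting with $S_0^*=S^*$, we choose nested outcomes $S_j^*$ at times $x+j$ so that the lower bound grows by at most $\delta2^{-j-1}$ from $S_j^*$ to $S_{j+1}^*$. To do so we follow a vector that nearly minimizes $f$ on $S_j^*$. A vector $\vz$ common to all these sets has $f(\vz)-W_{\vz}(x+j)\le\delta2^{-j}$. Thus $f(\vz)\le\ell+\delta$ and $T_{\vz}(x)\ge-\frac43\delta^2$.

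{\em Coordinated schemes.} We use induction on the number of unreported entries. If $f(\vz)=\ell$ for some $\vz\in S^*$, then $T_{\vz}(x)\ge0$ and we are done. This covers the base case. Otherwise choose $\vz_n\in S^*$ with $f(\vz_n)$ strictly decreasing to $\ell$. Let $t_n$ be the first time at which a further entry of $\vz_n$ is reported. The vectors $\vz_n$ and $\vz_j$ have the same outcomes before time $\min\{t_n,t_j\}$. In particular, all those with $t_n=\infty$ have the same value $f=W(\infty)$. So there is at most one of them, and we discard it.

We apply the induction hypothesis to the outcome of $\vz_n$ at time $t_n$. This lets us replace $\vz_n$ by a vector with that same outcome so that $T_{\vz_n}(t_n)\ge-1/n$, while still $\delta_n\equiv f(\vz_n)-\ell\to0$. It remains to bound the contribution of $[x,t_n)$ to $T_{\vz_n}(x)$. Passing to a subsequence, we may assume that $t_n$ is bounded or that $t_n\to\infty$.

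If $t_n$ is bounded, the contribution is at least $-(t_n-x)\delta_n^2\to0$. If $t_n\to\infty$, then for $s\in[x,t_n)$ we have $W_{\vz_n}(s)=W_{\vz_j}(s)\le f(\vz_j)$ for all large $j$. So $W_{\vz_n}=\ell$ and $L_{\vz_n}=L(x)$ on this interval, and $k_{\vz_n}(t_n)\le L(x)$ by Lemma~\ref{guess}. The contribution is then
\[
\int_x^{t_n}(h^2-2\delta_nh)\,ds\ge-2\delta_n\big(L(x)-k(x)\big)\ ,
\]
which tends to $0$ because $L(x)$ and $k(x)$ do not depend on $n$.
\end{proof}

\subsection{Staircases}

We first prove that a gradual staircase suffices. We let the gain from each step cover the cost of the step that follows it in time. There is no earliest step, so every cost is covered.

\begin{lemma}\label{suff}
If $\vv$ has a gradual staircase, then \Ls\ is inadmissible.
\end{lemma}
\begin{proof}
Let $x_1>x_2>\cdots$ be the times of the seeds $u_n$, and put
\[
h_n=u_1\prod_{j\ge1}(A_{n+j}/x_1)^{2^{-j}}\ .
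\]
These numbers are bounded, are positive by \eqref{brj}, and satisfy $x_1h_n^2=u_1A_{n+1}h_{n+1}$. Let $h=h_n$ on $[x_{n+1},x_n)$ and $h=0$ elsewhere.

For $x\le\lim x_n$, the values $k(x)$, $C(x)$, and $G(x)$ are all $0$. For larger $x$, let $n\ge1$ be the least index with $x_{n+1}\le x$. Since $|du/dx|\le1$, we have $A_j\le\int_{x_{j+1}}^{x_j}(W(x)-W(s))\,ds$ for all $j>n$. Therefore
\[
C(x)\le\sum_{j\ge n}x_1h_j^2=u_1\sum_{j>n}A_jh_j\le u_1G(x)/2\ .
\]
By Cauchy-Schwarz, $k(x)^2\le x_1C(x)\le x_1u_1k(x)W(x)$. As $x_1u_1<1$, we get $k\le W$. We apply Lemma~\ref{extend} with $\eta=0$. The variance on $\vv$ decreases by $G(\infty)-C(\infty)\ge C(\infty)>0$.
\end{proof}

For the converse we extract a staircase from a dominating estimator, one step at a time.

\begin{lemma}\label{step}
If $x$ is finite and $0<C(x)\le G(x)$, then there is $y\in(0,x)$ with
\[
C(x)^2\le48\,\sigma\,C(y)\sqrt{B(y,x)}\ .
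\]
\end{lemma}
\begin{proof}
Let $D(s)=W(x)-W(s)$ and $b(s)=B(s,x)$, so that $b'=-D^2$. Let $\theta$ be the maximum of the continuous function $C\sqrt b$ on $[0,x]$. The integrals below are over the interval where $b>0$. Outside it, $D=0$ almost everywhere. We have $\int D^2b^{-3/4}=4b(0)^{1/4}$, and integration by parts gives
\[
\int h^2b^{3/4}=\frac34\int C\,b^{-1/4}D^2\le\frac{3\theta}4\int D^2b^{-3/4}=3\theta\,b(0)^{1/4}\ .
\]
By Cauchy-Schwarz,
\[
C(x)^2\le G(x)^2\le4\int h^2b^{3/4}\int D^2b^{-3/4}\le48\,\theta\sqrt{b(0)}\le48\,\sigma\theta\ .
\]
In particular $\theta>0$, so the maximum is attained at an interior point $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first statement is Lemma~\ref{suff}. For the second, suppose that a valid estimator dominates \Ls\ and is strictly better on $\vv$. Along $\vv$ we have $C\le G$ by Lemma~\ref{restrict}, and $C(x_1)>0$ for some finite $x_1$. Repeated use of Lemma~\ref{step} gives times $x_1>x_2>\cdots>0$ for which $C_n=C(x_n)$ and $B_n=B(x_{n+1},x_n)$ are positive and
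\[
\tfrac12\ln(1/B_n)\le\ln(48\sigma)+\ln C_{n+1}-2\ln C_n\ .
\]
We multiply by $2^{-n}$ and sum. The last two terms telescope:
\[
\sum_{n=1}^N2^{-n}(\ln C_{n+1}-2\ln C_n)=2^{-N}\ln C_{N+1}-\ln C_1\le(2^{-N}-1)\ln C_1\ .
\]
Hence $\sum_n2^{-n}\ln(1/B_n)<\infty$. The corresponding seeds satisfy $B_n\le f(\vv)A_n/u_1^2$, so they form a gradual staircase.
\end{proof}

\subsection{Finite domains}

On a finite domain there is an earliest step, and its cost cannot be covered. This cost, however, can be made very small. Let $\Gamma(\eta)$ be the supremum of $\sigma_{\vv}^2-\var[\hat f|\vv]$ over all $\vv$ and all valid $\hat f$ that satisfy $\var[\hat f|\vz]\le\sigma_{\vz}^2+\eta$ for every $\vz$.

\begin{theorem}
Fix a problem with a finite domain. Let $N+1\ge2$ be the largest number of distinct positive values taken by one lower bound function. Then $\Gamma(\eta)=\Theta(\eta^{1/2^N})$ as $\eta\to0$.
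\end{theorem}
\begin{proof}
For a vector with $f(\vv)>0$, let $t_0<\cdots<t_n$, where $n\le N$, be the times at which $W$ first takes each of its positive values.

For the upper bound, note that $G(t_0)=0$ by Lemma~\ref{guess}, and that $G$ changes only at the times $t_j$. Lemma~\ref{restrict} and the continuity of $C$ give $C(t_{j+1})\le G(t_j)+\eta$. By \eqref{BCG}, $G(t_{j+1})\le2\sigma\sqrt{G(t_j)+\eta}$. So the decrease in variance is at most $G(t_n)\le O(\eta^{1/2^N})$.

For the lower bound, take a vector with $n=N$. Let $d_j=t_j-t_{j-1}$ and $a_j=d_j(W(t_j)-W(t_{j-1}))$. Define $h_1,\ldots,h_N>0$ by $d_1h_1^2=\eta$ and $d_{j+1}h_{j+1}^2=a_jh_j$, so that $h_j=\Theta(\eta^{1/2^j})$. Let $h=h_j$ on $[t_{j-1},t_j)$ and $h=0$ elsewhere. Then
\[
C(x)\le\eta+\sum_{j\ge1:\ t_j\le x}a_jh_j\le\eta+G(x)/2\ ,
\]
and $k\le W$ for small $\eta$. Lemma~\ref{extend} gives an estimator whose variance on this vector is lower than that of \Ls\ by at least $G(\infty)/2-\eta\ge a_Nh_N-\eta$.
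\end{proof}

\section{The Limits of Improvement}\label{limits}

On a single vector, a dominating estimator can remove more than half of the variance of \Ls\ (Example~\ref{exL1}). We show that one half is the exact limit for an improvement that holds on all vectors.

\begin{theorem}\label{two}
Let the scheme be regular, and suppose that \Ls\ has positive variance on some vector. If a valid estimator satisfies $\var[\hat f|\vv]\le c\,\var[\fL|\vv]$ for all $\vv$, then $c\ge1/2$. For every $c>1/2$ there is such a problem on which \Lss\ satisfies this inequality.
\end{theorem}
\begin{proof}
We begin with the family that approaches the bound. Take $\V=[1/2,1]$, PPS sampling, and $f(v)=(1/v-1)^p$. Then $W_v(x)=\min\{x,1/v-1\}^p$, and Lemma~\ref{ratio} applies to every $v$. The resulting factor $\frac{2p+1}{2p+2}$ tends to $1/2$ as $p\to0$.

For the lower bound we may assume that $c\le1$. Fix a vector with $\sigma>0$, so that $dW$ is a nonzero finite measure on $(0,\infty)$. By Lemma~\ref{restrict},
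\begin{equation}\label{cineq}
(1-c)B(0,x)+C(x)\le G(x)\le2\int_0^x|h(y)|\big(W(x)-W(y)\big)\,dy\ .
\end{equation}
We will integrate this against $dx/x^2$. By \eqref{fub},
\[
I\equiv\int_0^\infty B(0,x)\frac{dx}{x^2}=\iint\frac{\min\{s,s'\}}{\max\{s,s'\}}\,dW(s)\,dW(s')\ \in\ (0,\infty)\ .
\]
Let $Z(y)=y\int_y^\infty(W(x)-W(y))\,x^{-2}dx=y\int_{(y,\infty)}s^{-1}dW(s)$. Then
\[
\int_0^\infty Z(y)^2\frac{dy}y=\iint\frac{\min\{s,s'\}^2}{2ss'}\,dW(s)\,dW(s')=\frac I2\ .
\]
From $C\le G$ and \eqref{BCG} we have $C(x)\le4B(0,x)$, so $\int C(x)x^{-2}dx=\int h(y)^2y^{-1}dy$ is finite. Integrating \eqref{cineq} now gives
\[
(1-c)I\le\int_0^\infty\big(2|h|Z-h^2\big)\frac{dy}y\le\int_0^\infty Z^2\,\frac{dy}y=\frac I2\ .\qedhere
\]
\end{proof}

Lastly, we ask whether some other general formula is always admissible. A {\em lower bound rule} computes the estimate from the seed $\rho$ and the restriction of $\lf^{(\vv)}$ to $[\rho,1]$, in the same way for all problems. The \Ls, $\alpha$\Ls, and \Lss\ estimators are all of this form.

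\begin{theorem}
No lower bound rule is valid and admissible for all the problems with $\V=[b,1]$, $0<b<1$, PPS sampling, and $f(v)=1-v$.
\end{theorem}
\begin{proof}
Suppose that the rule is valid on all of them. For seeds $u>v$ the lower bound is $1-u$, so the guess of the rule is a function $Q(u)\ge0$ that depends on neither $v$ nor $b$. If $Q(u)\le1-u$ almost everywhere, then by \eqref{varP} the variance of the rule is at least that of \Ls\ on all data, and \Lss\ dominates it.

Otherwise, for some rational $b\in(0,1)$, the set of seeds with $1-u<1-b<Q(u)$ has positive measure. On the domain $[b,1]$, we replace the guess by $\min\{Q(u),1-b\}$ for $u>v$ and by $f(v)$ for $u\le v$. The new estimator is unbiased by \eqref{cum}. We check nonnegativity using \eqref{inv}. For $u>v$, the new estimate is at least the old one where the guess is unchanged, and is at least $1-b$ elsewhere. For $u\le v$, it is a constant that is at least $(f(v)-\int_v^1\hat f)/v\ge0$, where $\hat f$ is the original estimator. Since $f\le1-b$, identity \eqref{varP} shows that the new variance is finite, is never larger than the old one, and is strictly smaller for $v=b$.
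\end{proof}

\section{Conclusion}

For regular schemes, the admissibility of \Ls\ is decided by how quickly the steps of its lower bound functions can shrink. When these functions have a nonzero slope on a set of positive measure, as they do for $L_p$ differences, \Ls\ can be replaced by \Lss\ with a gain in accuracy and no loss on any data. What is given up is monotonicity, and this is unavoidable. Since \Ls\ is the best monotone estimator, no monotone estimator is admissible when a gradual staircase exists.

Two questions remain. We proved that \Lss\ is admissible for $\range_p$ with $p\ge1$ and a common threshold, and it would be useful to have an explicit admissible estimator that dominates \Ls\ for $p<1$ and for unequal thresholds. It is also natural to look for an analogue of Theorem~\ref{main} for independent samples of instances, for which a version of \Ls\ is used in \cite{C14c}.

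{\small
\begin{thebibliography}{10}

\bibitem{Brjuno71}
A.~D. Brjuno.
\newblock Analytic form of differential equations.
\newblock {\em Trans. Moscow Math. Soc.}, 25:131--288, 1971.

\bibitem{CvE91}
A.~Charras and C.~van Eeden.
\newblock Bayes and admissibility properties of estimators in truncated parameter spaces.
\newblock {\em Canad. J. Statist.}, 19:121--134, 1991.

\bibitem{C14c}
E.~Cohen.
\newblock Distance queries from sampled data: Accurate and efficient.
\newblock In {\em KDD}. ACM, 2014. arXiv:1203.4903.

\bibitem{C14}
E.~Cohen.
\newblock Estimation for monotone sampling: Competitiveness and customization.
\newblock In {\em PODC}. ACM, 2014. arXiv:1212.0243.

\bibitem{C14b}
E.~Cohen.
\newblock Variance competitiveness for monotone estimation: Tightening the bounds.
\newblock arXiv:1406.6490, 2014.

\bibitem{CK13}
E.~Cohen and H.~Kaplan.
\newblock What you can do with coordinated samples.
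\newblock In {\em RANDOM}, 2013. arXiv:1206.5637.

\bibitem{Grip81}
G.~Gripenberg.
\newblock Unique solutions of some {V}olterra integral equations.
\newblock {\em Math. Scand.}, 48:59--67, 1981.

\bibitem{HT52}
D.~G. Horvitz and D.~J. Thompson.
\newblock A generalization of sampling without replacement from a finite universe.
\newblock {\em J. Amer. Statist. Assoc.}, 47(260):663--685, 1952.

\bibitem{Kahale19}
N.~Kahal\'e.
\newblock Optimal unbiased estimators via convex hulls.
\newblock arXiv:1909.02876, 2019.

\bibitem{Karlin58}
S.~Karlin.
\newblock Admissibility for estimation with quadratic loss.
\newblock {\em Ann. Math. Statist.}, 29:406--436, 1958.

\bibitem{Myd01}
W.~Mydlarczyk.
\newblock A {V}olterra inequality with the power type nonlinear kernel.
\newblock {\em J. Inequal. Appl.}, 6:625--631, 2001.

\bibitem{RG15}
C.-H. Rhee and P.~W. Glynn.
\newblock Unbiased estimation with square root convergence for {SDE} models.
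\newblock {\em Oper. Res.}, 63(5):1026--1043, 2015.

\bibitem{Sacks63}
J.~Sacks.
\newblock Generalized {B}ayes solutions in estimation problems.
\newblock {\em Ann. Math. Statist.}, 34:751--768, 1963.

\end{thebibliography}
}

\end{document}
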